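\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\im}{\mathrm{i}}

\title{A short proof that the Generalized Maximum Likelihood Estimator is consistent under post-stratification with Poisson sample sizes.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ pairs of Poisson counts, whose pairs of means are drawn from an unknown distribution $G$. The main theorem of Greenshtein and Ritov (2019) says that the Generalized Maximum Likelihood Estimator (GMLE) converges weakly to $G$. It justifies their estimator of a population proportion when many strata are empty.

We derive the theorem from one deterministic inequality, which bounds the error in the characteristic function of the GMLE by the error in the observed frequencies. The inequality takes one application of the arithmetic--geometric mean inequality and one of Cauchy--Schwarz. No covering argument, extraction of subsequences, integrability of the log-likelihood, or identifiability theorem is needed.

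Triangular arrays, approximate maximizers and unbounded parameter spaces are also treated.
\end{abstract}

\section{Introduction}

This paper concerns the estimation of a population proportion from a sample which is stratified so finely that many strata contain no observations. Greenshtein and Ritov (2019) regard the parameters of the strata as a sample from an unknown distribution. They estimate that distribution by the GMLE, and compute the proportion under the estimate.

The method rests on their Theorem 1, the consistency of the GMLE under Poisson sample sizes, and this is the theorem we reprove. (Their other two theorems are finite-sample identities, which play no role here.) Their proof refers to the general theorem of Kiefer and Wolfowitz (1956), leaves its conditions to the reader, and takes identifiability from Karlis and Xekalaki (2005). Our proof is direct, and is written out in full in Sub-Section \ref{sec:main}.

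\subsection{Poisson sample sizes.}

The model is their Scenario ii). Stratum $i$ yields $K_i \sim Poisson(\lambda_i)$ responses, and given $K_i$, the number of positive responses is $X_i \sim B(K_i,p_i)$. Let
$$W_i=(X_i,\;K_i-X_i), \qquad \xi_i=(p_i\lambda_i,\;(1-p_i)\lambda_i).$$
Given the parameters, the coordinates of $W_i$ are independent Poisson variables with mean vector $\xi_i$. The theorem is about the common distribution $G$ of the $\xi_i$, denoted $G_\xi$ in their paper. For a generic $\xi=(\xi_1,\xi_2)$ we write $\lambda=\xi_1+\xi_2$ and $p=\xi_1/\lambda$. Where $\lambda=0$, $p$ may be given any value in $[0,1]$. The population proportion is $E_G\,p$.

\section{Problem formulation and various approaches.}

Let the parameter space $\Omega$ be a Borel subset of $[0,\infty)^2$. For $w\in\{0,1,\dots\}^2$ and a distribution $H$ on $\Omega$, let
$$f(w|\xi)=\prod_{j=1}^2 e^{-\xi_j}\frac{\xi_j^{w_j}}{w_j!}, \qquad f_H(w)=\int f(w|\xi)\,dH(\xi),$$
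where $0^0=1$. Denote the characteristic function of $H$ by $\varphi_H(t)=\int e^{\im t\cdot\xi}\,dH(\xi)$.

The observations $W_1,W_2,\dots$ are iid with density $f_G$. After discarding a null set, $f_G(W_i)>0$ for all $i$. A GMLE $\hat G=\hat G_n$ is any maximizer of $\prod_{i=1}^n f_H(W_i)$ over the distributions $H$ on $\Omega$. The observed frequencies and their total error are
$$f_n(w)=\frac1n\#\{i\le n : W_i=w\}, \qquad \delta_n=\sum |f_n-f_G|.$$
Sums without an index run over $w$.

\bigskip

{\bf Difficulty.}

There are two obstacles. First, $\hat G$ is chosen from an infinite-dimensional family after the data are seen, so the law of large numbers does not apply directly to its log-likelihood. Second, the likelihood depends only on $f_{\hat G}$, while the claim is about $\hat G$.

\bigskip

{\bf Covering arguments.}

Kiefer and Wolfowitz (1956) work in a compact space of mixing distributions. Using identifiability and an integrable bound on the log-likelihood ratio, they exclude a neighborhood of each $H\ne G$, and then take a finite subcover. Pfanzagl (1988), building on Wang (1985), avoids the integrability condition by comparing $H$ with a mixture of $H$ and $G$. His proof was streamlined by Chafa\"{\i} and Concordet (2007) and by Chen (2017). These versions still need the compact space, the local bounds, the subcover, and a separate proof of identifiability.

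\bigskip

{\bf Two-stage arguments.}

For count data one may first show that $f_{\hat G}\to f_G$, and then invert. The study of the univariate Poisson GMLE goes back to Simar (1976). For the first stage, Jana, Polyanskiy and Wu (2022) and Greenshtein and Ritov (2026) compare the Kullback--Leibler divergences of $f_n$ from $f_{\hat G}$ and from $f_G$. This requires control of logarithms in the rare cells. Another tool is the basic inequality for convex models of van de Geer (1993; 2000, Lemma 4.5). For rates in discrete mixtures obtained along these lines, see Patilea (2001) and Balabdaoui, Besdziek and Wang (2025).

The shortest complete proof that we can assemble from this literature starts with Hellinger convergence, obtained from the basic inequality. It then extracts a weakly convergent subsequence of $\hat G_n$, passes to the limit in $f_{\hat G_n}$, and identifies the limit by proving that Poisson mixtures are identifiable. The inversion can also be done by polynomial approximation, as in Miao et al.\ (2021) in one dimension, or in Example 8 of Greenshtein and Ritov (2026).

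\subsection{Our approach.}

We borrow two ideas. One is the comparison of $\hat G$ with the midpoint $\bar G=(\hat G+G)/2$, from Pfanzagl and van de Geer. Inequality (\ref{eqn:basic}) below is a form of van de Geer's basic inequality. The other is that $(1+\im t)^W$ is unbiased for $e^{\im tx}$ when $W\sim Poisson(x)$. See Zhang (1999) on unbiased estimation of the characteristic function of a mixing distribution.

Our contribution is to use both ideas in the same space, $L^2(f_{\bar G})$. There, the relative error of $f_{\hat G}$ has a small norm, and the unbiased estimator has an explicitly bounded norm. Their inner product is half of $\varphi_{\hat G}(t)-\varphi_G(t)$. Thus Cauchy--Schwarz replaces the subsequence, the passage to the limit and the identifiability theorem. It also gives a finite-sample bound, which those steps do not.

Besides the strong law for coin tossing and the basic facts of integration, the proof quotes only L\'evy's continuity theorem: if $H_n$ and $H$ are probability distributions on $\mathbb R^2$ and $\varphi_{H_n}(t)\to\varphi_H(t)$ for every $t$, then $H_n\to H$ weakly (Kallenberg (2002), Theorem 5.3).

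\section{Theoretical and asymptotic results.}

In this section we keep the standing assumption of Greenshtein and Ritov (2019), that the parameter space is bounded. It is removed in Section \ref{sec:gen}.

\begin{Assumption}\label{as:bdd}
$\Omega\subseteq[0,M]^2$ for some $M<\infty$.
\end{Assumption}

\subsection{Consistency in Scenario ii).}\label{sec:main}

\begin{theorem}\label{thm:con}
For every $n$, every GMLE $\hat G$ and every $t\in\mathbb R^2$,
\begin{equation}\label{eqn:main}
|\varphi_{\hat G}(t)-\varphi_G(t)|^2\le 4e^{M|t|^2}\delta_n .
\end{equation}
With probability one, every sequence of GMLEs converges weakly to $G$.
\end{theorem}

\begin{proof}
Let $\bar G=(\hat G+G)/2$. Since $f_{\bar G}$ is the average of $f_{\hat G}$ and $f_G$, there is a function $r(w)$ with $|r|\le1$ such that
$$f_{\hat G}=(1+r)f_{\bar G}, \qquad f_G=(1-r)f_{\bar G}.$$
Summing either equation gives $\sum rf_{\bar G}=0$. The likelihood of $\bar G$ is positive and at most that of $\hat G$, so $\prod_i(1+r(W_i))\ge1$. By the arithmetic--geometric mean inequality, $\sum rf_n=\frac1n\sum_i r(W_i)\ge0$. Hence
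\begin{equation}\label{eqn:basic}
\sum r^2f_{\bar G}=-\sum rf_G\le\sum r\,(f_n-f_G)\le\delta_n .
\end{equation}

Let $u(w)=(1+\im t_1)^{w_1}(1+\im t_2)^{w_2}$. A $Poisson(x)$ variable has generating function $e^{x(z-1)}$, $z\in\mathbb C$, so
$$\sum u(w)f(w|\xi)=e^{\im t\cdot\xi}, \qquad \sum|u(w)|^2f(w|\xi)=e^{t_1^2\xi_1+t_2^2\xi_2}\le e^{M|t|^2}.$$
Integrate over $\xi$; the second relation justifies the use of Fubini's theorem in the first. We get $\sum uf_H=\varphi_H(t)$ and $\sum|u|^2f_H\le e^{M|t|^2}$ for every $H$ on $\Omega$. By Cauchy--Schwarz and (\ref{eqn:basic}),
$$|\varphi_{\hat G}(t)-\varphi_G(t)|^2=4\Bigl|\sum u\,r f_{\bar G}\Bigr|^2\le4\sum|u|^2f_{\bar G}\;\sum r^2f_{\bar G}\le4e^{M|t|^2}\delta_n .$$

By the strong law, with probability one $f_n(w)\to f_G(w)$ for all $w$. On that event $\delta_n=2\sum(f_G-f_n)^+\to0$, since the terms are dominated by $f_G$. Now (\ref{eqn:main}) and L\'evy's theorem give the weak convergence.
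\end{proof}

{\bf Remark:} The exceptional null set depends only on the observations. Hence the GMLE need not be unique or measurably selected. Also, $G$ may have mass on the axes or at the origin.

\bigskip

The consistency of the estimated proportion follows. The smoothing of $p$ below is as in Greenshtein and Ritov (2022).

\begin{corollary}\label{cor:p}
If $G(\lambda=0)=0$, then $E_{\hat G}\,p\to E_G\,p$ with probability one.
\end{corollary}

\begin{proof}
For $\epsilon>0$ let $a=\xi_1/(\lambda+\epsilon)$ and $b=(\xi_1+\epsilon)/(\lambda+\epsilon)$. These are bounded continuous functions of $\xi$, and $a\le p\le b$. Therefore
\begin{equation}\label{eqn:sandwich}
|E_{\hat G}\,p-E_G\,p|\le|E_{\hat G}\,a-E_G\,a|+|E_{\hat G}\,b-E_G\,b|+E_G\frac{\epsilon}{\lambda+\epsilon}.
\end{equation}
The first two terms on the right tend to zero by Theorem \ref{thm:con}. As $\epsilon\to0$, the third tends to $G(\lambda=0)=0$.
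\end{proof}

\subsubsection{Persistence.}

The only property of the sample used in proving (\ref{eqn:main}) is that $f_G(W_i)>0$. Thus $G$ may change with $n$. Suppose that at stage $n$ there are $n$ independent observations, of one of two kinds. Either they are iid with density $f_{G_n}$, for some $G_n$ on $\Omega$; or they have densities $f(\cdot|\xi_i^n)$, for fixed $\xi_1^n,\dots,\xi_n^n\in\Omega$ with empirical distribution $G_n$. The first case is the persistence setup of Greenshtein and Ritov (2019). The second is the Poisson case of the setup of Theorem 4 in Greenshtein and Ritov (2022).

\begin{corollary}
In both cases, with probability one, $E_{\hat G_n}\psi-E_{G_n}\psi\to0$ for every continuous $\psi$ on $[0,M]^2$. If there is $\lambda_0>0$ with $G_n(\lambda\ge\lambda_0)=1$ for all $n$, then also $E_{\hat G_n}p-E_{G_n}p\to0$.
\end{corollary}

\begin{proof}
In both cases $f_{G_n}$ is almost surely positive at the observations, and $f_n(w)$ is an average of $n$ independent indicators, with $Ef_n(w)=f_{G_n}(w)$. The inequality of Hoeffding (1963) gives $P(|f_n(w)-f_{G_n}(w)|>x)\le2e^{-2nx^2}$ for $x>0$. By Borel--Cantelli, almost surely $f_n(w)-f_{G_n}(w)\to0$ for all $w$. Since $f_{G_n}(w)\le M^{w_1+w_2}/(w_1!\,w_2!)$, which is summable, $\delta_n=2\sum(f_{G_n}-f_n)^+\to0$.

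By (\ref{eqn:main}), the first claim holds for $\psi(\xi)=e^{\im t\cdot\xi}$. It extends to every continuous $\psi$, because linear combinations of these functions are uniformly dense in $C([0,M]^2)$, by Weierstrass' theorem. The second claim follows from (\ref{eqn:sandwich}), whose last term is now at most $\epsilon/\lambda_0$.
\end{proof}

\section{Generalizations.}\label{sec:gen}

{\bf Approximate maximizers.}

Suppose only that the likelihood of $\hat G$ is at least $e^{-n\gamma_n}$ times the supremum, where $\gamma_n\to0$. For $\gamma_n>0$ such a $\hat G$ exists even if the supremum is not attained. The arithmetic--geometric mean inequality now gives $\sum rf_n\ge e^{-\gamma_n}-1\ge-\gamma_n$. So (\ref{eqn:main}) and (\ref{eqn:basic}) hold with $\delta_n+\gamma_n$ in place of $\delta_n$, and all the convergence statements of this paper remain true.

\bigskip

{\bf Unbounded parameter space.}

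Assumption \ref{as:bdd} entered the proof of Theorem \ref{thm:con} only through the bound on the second moment of $u$. That consistency does not require boundedness is known from Pfanzagl's approach. We obtain it from (\ref{eqn:basic}) by iterating the identity with which Good and Toulmin (1956) extrapolate to a larger sample. We use the Laplace form of the continuity theorem: if $H_n$ and $H$ are probability distributions on $[0,\infty)^2$ and $\int e^{-t\cdot\xi}dH_n\to\int e^{-t\cdot\xi}dH$ for all $t\in[0,\infty)^2$, then $H_n\to H$ weakly (Kallenberg (2002), Theorem 5.3).

\begin{theorem}
For any Borel set $\Omega\subseteq[0,\infty)^2$ and any $G$ on $\Omega$, with probability one every sequence of GMLEs converges weakly to $G$.
\end{theorem}

\begin{proof}
Neither (\ref{eqn:basic}) nor the almost sure convergence $\delta_n\to0$ used Assumption \ref{as:bdd}. Fix a sample sequence with $\delta_n\to0$. Let $f_H^s(w)=\int f(w|s\xi)\,dH(\xi)$, and call $s>0$ {\it good} if $f^s_{\hat G}(w)\to f^s_G(w)$ for all $w$. By (\ref{eqn:basic}), $(f_{\hat G}-f_G)^2=4r^2f_{\bar G}^2\le4\delta_n$ at every $w$, so $s=1$ is good.

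Expanding $e^{-\xi_1/2}$ and $e^{-\xi_2/2}$ in power series gives
$$f(w|\tfrac32\xi)=\sum_{v\in\{0,1,\dots\}^2}c_{wv}\,f(w+v|\xi), \qquad c_{wv}=\prod_{j=1}^2\binom{w_j+v_j}{w_j}\bigl(\tfrac32\bigr)^{w_j}\bigl(-\tfrac12\bigr)^{v_j}.$$
Here $\sum_v|c_{wv}|=4\cdot3^{w_1+w_2}<\infty$, and all the densities are at most one. Replacing $\xi$ by $s\xi$ and integrating, we get $f_H^{3s/2}(w)=\sum_vc_{wv}f_H^s(w+v)$. By dominated convergence, $3s/2$ is good whenever $s$ is.

Given $t\in[0,\infty)^2$, we may therefore choose a good $s\ge\max(t_1,t_2)$. By the Poisson generating function,
$$\int e^{-t\cdot\xi}\,dH(\xi)=\sum(1-t_1/s)^{w_1}(1-t_2/s)^{w_2}f_H^s(w).$$
The weights lie in $[0,1]$, so the Laplace transforms of $\hat G$ and $G$ at $t$ differ by at most $\sum|f^s_{\hat G}-f^s_G|=2\sum(f_G^s-f^s_{\hat G})^+$. This tends to zero by dominated convergence, and the continuity theorem applies.
\end{proof}

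\bigskip

{\bf \Large References:}

\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.5em}}
\item
Balabdaoui, F., Besdziek, H. and Wang, Y. (2025). Parametric convergence rate of a non-parametric estimator in multivariate mixtures of power series distributions under conditional independence. arXiv:2509.05452.
\item
Chafa\"{\i}, D. and Concordet, D. (2007). On the strong consistency of asymptotic M-estimators. {\it J. Statist. Plann. Inference} {\bf 137}. arXiv:math/0507102.
\item
Chen, J. (2017). Consistency of the MLE under mixture models. {\it Statist. Sci.} {\bf 32}, 47--63.
\item
Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. {\it Biometrika} {\bf 43}, 45--63.
\item
Greenshtein, E. and Ritov, Y. (2019). Generalized Maximum Likelihood Estimators and their applications to stratified sampling and post-stratification with many unobserved strata. arXiv:1909.09336.
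\item
Greenshtein, E. and Ritov, Y. (2022). Generalized maximum likelihood estimation of the mean of parameters of mixtures. With applications to sampling and to observational studies. {\it Electron. J. Statist.} {\bf 16}. arXiv:2107.09296.
\item
Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.
\item
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it JASA} {\bf 58}, 13--30.
\item
Jana, S., Polyanskiy, Y. and Wu, Y. (2022). Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods. arXiv:2209.01328.
\item
Kallenberg, O. (2002). Foundations of Modern Probability. Second edition, Springer.
\item
Karlis, D. and Xekalaki, E. (2005). Mixed Poisson distributions. {\it Internat. Statist. Rev.} {\bf 73}, 35--58.
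\item
Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. {\it Ann. Math. Statist.} {\bf 27}, 887--906.
\item
Miao, Z., Kong, W., Vinayak, R. K., Sun, W. and Han, F. (2021). Fisher--Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. arXiv:2106.03022.
\item
Patilea, V. (2001). Convex models, MLE and misspecification. {\it Ann. Statist.} {\bf 29}, 94--123.
\item
Pfanzagl, J. (1988). Consistency of maximum likelihood estimators for certain nonparametric families, in particular: mixtures. {\it J. Statist. Plann. Inference} {\bf 19}, 137--158.
\item
Simar, L. (1976). Maximum likelihood estimation of a compound Poisson process. {\it Ann. Statist.} {\bf 4}, 1200--1209.
\item
van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. {\it Ann. Statist.} {\bf 21}, 14--44.
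\item
van de Geer, S. (2000). Empirical Processes in M-Estimation. Cambridge University Press.
\item
Wang, J.-L. (1985). Strong consistency of approximate maximum likelihood estimators with applications in nonparametrics. {\it Ann. Statist.} {\bf 13}, 932--946.
\item
Zhang, C.-H. (1999). Unbiased estimators of a lattice mixing distribution and the characteristic function of a general mixing distribution. {\it Sankhy\=a A} {\bf 61}, 101--112.
\end{list}

\end{document}
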